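# Tight Size Bounds for Quadratically Constrained Formulations of the Obstacle-Free Unicycle Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract—Sun, Kingry, and Dai model the traveling salesman problem of a unicycle with $P$ waypoints as a quadratically constrained quadratic program (QCQP), using $P^2$ binary variables and a time discretization. This paper determines how small such a formulation can be when there are no obstacles. A formulation must represent the visiting order and the waypoint headings exactly, and the durations of $s$ consecutive stages of the tour to accuracy $\varepsilon$. Auxiliary variables and arbitrary real coefficients are allowed. If the start and the waypoints are pairwise at least four turning radii apart, the minimum number of variables plus constraints is $\Theta(P\log P+s\log\log(1/\varepsilon))$. Thus, accuracy is paid for once if only the total time is needed, and $P$ times if every leg is timed. The tradeoff between variables and constraints is also determined up to constant factors, provided both budgets exceed a constant multiple of $P$. The constructions need no separation assumption and combine switching networks with Landen transformations. The main step of the lower bound is a direct-sum theorem for approximating many angles by one quadratic system.**

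**Index Terms—Dubins vehicle, extended formulation, integrated task and motion planning, lower bounds, mixed-type decision-making, quadratically constrained quadratic programming.**

## I. Introduction

Many robotic missions couple a discrete choice with a continuous motion. Quadratic constraints can express binary choices, products, and unit vectors, so they offer one language for both parts. Sun, Kingry, and Dai [1] use this language to convert mixed-type decision-making problems into nonconvex QCQPs. Each iteration of their solver assembles and solves linear systems whose dimension is the number of variables, so the size of the conversion matters.

Their first representative problem is a traveling salesman problem (TSP) for a vehicle with constant speed and bounded turning rate. With $P$ waypoints and $H$ discretization nodes, they reduce the number of binary variables from $HP$ to $P^2$. This raises two questions. How far can the cost of the visiting order be reduced? How fast must a formulation grow as the travel times become more accurate?

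We answer both questions for the obstacle-free problem. The lower bounds apply to every quadratic system that represents the order, the headings, and the times, whether or not it comes from a discretization. Explicit constructions match them.

### A. Related Work

Goemans [2] proved that the smallest linear extended formulation of the permutahedron has size $\Theta(P\log P)$, using sorting networks for the upper bound. Friedl *et al.* [3] use sorting networks to obtain succinct quadratic binary models of permutations. We use the same idea with the network of Beneš [4].

Lower bounds for linear formulations do not apply to nonconvex ones. For the visiting order, we instead count connected components, following Ben-Or [5]. Barvinok [6] showed that few quadratic constraints limit the topology of a set even in high dimension. Nie and Ranestad [7] computed the algebraic degree of a generic QCQP, and Lemma IV.2 is a parametric version of their count.

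Shortest paths of bounded curvature were characterized by Dubins [8], and their discrete analogues are studied in [9]. Compact approximations are known for several other nonlinear constraints. Size $O(\log(1/\varepsilon))$ suffices for linear approximations of the disk [10] and for mixed-integer approximations of the square function [11]. Size $O(\sqrt{\log(1/\varepsilon)})$ suffices for semidefinite approximations of the logarithm on a fixed interval [12].

The closest work on accuracy concerns function evaluation. Brent [13] computes elementary functions with $O(\log\log(1/\varepsilon))$ steps of the arithmetic-geometric mean and Landen iterations. Borwein and Borwein [14] discuss lower bounds of the same order for a single evaluation by algebraic operations. The doubly logarithmic rate for one angle is therefore classical in origin, as are the elliptic function identities that we use [15]. Our bound for many angles draws on the degree method of Strassen [16] and the interpolation determinants of Bombieri and Pila [17]. It must also handle auxiliary variables that are not computed from the input, and inequalities that split the domain into exponentially many pieces.

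### B. Contribution

For obstacle-free instances whose points are at least four turning radii apart, we prove that the minimum size of an $\varepsilon$-accurate formulation with $s$ timed stages is

$$\Theta\big(P\log P+s\log\log(1/\varepsilon)\big). \tag{1.1}$$

The minimum-time objective needs only $s=1$. The formulation in [1] has a time variable for every leg, which corresponds to $s=P$.

We obtain (1.1) from a finer result that counts variables and constraints separately, when both are at least a constant multiple of $P$ (Theorems III.5 and IV.7). The two resources are interchangeable for the visiting order, but not for accuracy. For a fixed instance, a bounded number of variables requires polynomially many constraints in $1/\varepsilon$. A bounded number of constraints requires only polylogarithmically many variables. To our knowledge, these tradeoffs and the direct-sum bound for quadratic systems (Theorem IV.5) are new.

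Section II defines the formulations, Section III constructs them, and Section IV proves the lower bounds. Section V gives consequences and discusses obstacles.

### C. Preliminaries

Logarithms have base two, and implied constants are absolute unless stated otherwise. The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$. A complex variable or equation counts as two real ones. The degree of a variety of pure dimension is the sum of the degrees of its components.

Besides Sard's theorem and the basic properties of elliptic functions, we use four published facts.

**(F1)** [8] Between any two poses, some shortest path of curvature at most one has type LSL, LSR, RSL, RSR, LRL, or RLR. Here S is a segment, and L and R are left and right unit-radius arcs of angle less than $2\pi$. Pieces may have length zero.

**(F2)** [4] Every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ permutations, the $j$th of which changes only bit number $\min(j,2\ell-j)$.

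**(F3)** [18] Consider $n+n'$ polynomial equations in $(x,\lambda)\in\mathbb C^n\times\mathbb C^{n'}$. Suppose the $j$th has degree at most $d_j$ in $x$ and at most $d_j'$ in $\lambda$. Then the number of isolated solutions is at most the coefficient of $A^nB^{n'}$ in $\prod_j(d_jA+d_j'B)$.

**(F4)** [19] On a complex affine variety of pure dimension $p$ and degree $\Delta$, the polynomials of degree at most $t$ span a space of functions of dimension at most $\Delta\binom{t+p}{p}$.

## II. Problem Formulation

### A. Quadratic Systems

An *$(n,k)$-system* is a set defined by at most $k$ constraints in at most $n$ real variables. Each constraint has the form $f=0$ or $f\le0$, where $f$ is a real polynomial of degree at most two. The *size* of a system is its number of variables plus its number of constraints. Projections are coordinate projections.

These systems are the feasible sets of the general QCQP in [1, (2.2)]. They include linear and second-order cone models with binary variables.

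### B. Traveling Salesman Problem With Unicycle Kinematics

After scaling length and time, the vehicle obeys

$$\dot z=e^{\mathrm i\theta},\qquad |\dot\theta|\le1. \tag{2.2}$$

A pose is a pair $(z,v)$ with heading $v=e^{\mathrm i\theta}$. Let $T(z,v;z',v')$ be the minimum time from one pose to another.

Fix a start $z_0=w_0$, distinct waypoints $w_1,\dots,w_P$ with $P\ge2$, and indices $0=q_0<q_1<\dots<q_s=P$. Stage $r$ consists of legs $q_{r-1}+1,\dots,q_r$. Let $\mathcal M_\varepsilon$ be the set of $(z,v,\tau)$ such that

$$\begin{aligned}
&(z_1,\dots,z_P)\text{ is a permutation of }(w_1,\dots,w_P),\\
&|v_q|=1,\quad q=0,\dots,P,\\
&\tau_r\ge\sum_{q_{r-1}<q\le q_r}T(z_{q-1},v_{q-1};z_q,v_q)-\varepsilon,\quad r=1,\dots,s.
\end{aligned}\tag{2.3}$$

The points $z_q$ play the role of the characteristic nodes of [1]. A system $S$ is an *$\varepsilon$-formulation* if its projection to $(z,v,\tau)$ satisfies

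$$\mathcal M_0\subseteq\operatorname{proj}S\subseteq\mathcal M_\varepsilon. \tag{2.4}$$

Its coefficients may depend arbitrarily on the instance and on $\varepsilon$. The headings are kept because the legs are joined through them. Without them, the optimal total times of the finitely many orders could simply be tabulated. Throughout, $0<\varepsilon\le1/4$.

### C. Budgets and Angles

For a budget $(n,k)$, define

$$\begin{gathered}
m=\min(n,k),\qquad a=\log\frac{2n}{m},\qquad b=\log\frac{2k}{m},\\
\Phi=mab,\qquad \Psi=\frac{ma}{s}+\log b.
\end{gathered}\tag{2.5}$$

Both $a$ and $b$ are at least one, and one of them equals one. We will show that $\Phi$ governs the visiting order and $\Psi$ governs the accuracy.

The only transcendental relation in (2.3) is the one between a rotation and its angle. To isolate it, let

$$\begin{aligned}
\mathcal A&=\{g\in\mathbb C:\ |g|^2=1,\ 0\le\operatorname{Im}g\le\operatorname{Re}g\},\\
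\mathcal H_\varepsilon&=\{(e^{\mathrm i\theta},\varphi):\ 0\le\theta\le\pi/4,\ \varphi\ge\theta-\varepsilon\}.
\end{aligned}\tag{2.6}$$

A system *measures $p$ angles to accuracy $\varepsilon$* if it has a projection that contains $\mathcal H_0^p$ and is contained in $\mathcal H_\varepsilon^p$.

## III. Construction: Framework and Procedures

The formulation has three parts. A network selects the order, a system of linear size describes the legs, and one angle is measured per stage.

### A. Visiting Order

The first lemma trades constraints for variables.

**Lemma III.1:** The set $\{(z,z^2,\dots,z^N):z\in\mathbb C\}$ is a projection of an $(O(N),O(1))$-system. The same holds for the graph of any real rational function of degree at most $N$.

*Proof:* Put $p_0=1$ and introduce complex variables $p_1,\dots,p_N$. With three further variables $A,B,R$, impose

$$\begin{gathered}
A=\sum_{j=0}^{N-1}|p_j|^2,\qquad B=\sum_{j=0}^{N-1}p_{j+1}\bar p_j,\qquad R=|z|^2,\\
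\sum_{j=1}^{N}|p_j|^2-2\operatorname{Re}(\bar zB)+RA=0.
\end{gathered}\tag{3.7}$$

All constraints are quadratic. Given the first three, the last says that $\sum_j|p_{j+1}-zp_j|^2=0$, that is, $p_j=z^j$.

For a rational function $f/g$ in lowest terms, take $z$ real and add $y\,g(z)=f(z)$. This is one quadratic equation in $y$ and the $p_j$. ■

**Lemma III.2:** Let $\ell=\lceil\log P\rceil$, let $1\le\beta\le\ell$ be an integer, and put $U=P\ell/\beta$. The set of permutations of $(w_1,\dots,w_P)$ is a projection of an $(O(2^\beta U),O(U))$-system. It is also a projection of an $(O(U),O(2^\beta U))$-system.

*Proof:* Add dummy points to obtain $2^\ell<2P$ distinct points. Merge the factors in (F2) into $O(\ell/\beta)$ layers of at most $\beta$ consecutive factors. Each layer permutes positions within fixed blocks of some size $h\le2^\beta$.

Place a complex variable at each position before and after each layer. Fix the initial variables to the given points, and fix the last $2^\ell-P$ final variables to the dummies. It remains to require that the outputs of each block are a permutation of its inputs.

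For the first system, equate the first $h$ power sums of the inputs and outputs. By Newton's identities, this is equivalent to equality of the two multisets. By Lemma III.1, a block costs $O(h^2)$ variables and $O(h)$ constraints.

For the second system, choose the axes so that the $2^\ell$ points have distinct real parts. Let $\delta>0$ be the smallest gap between these real parts, and let $\Lambda$ bound the absolute slopes between the points. For each block, introduce real variables $t_1\le\dots\le t_h$ and impose the following.

1. The real part $x$ of each input and each output satisfies $t_1\le x\le t_h$ and $(x-t_j)(x-t_{j+1})\ge0$ for all $j<h$.
2. Any two outputs $y,y'$ satisfy $(\operatorname{Re}(y-y'))^2\ge\delta^2$.
3. Each input $z$ and output $y$ satisfy $(\operatorname{Im}(y-z))^2\le\Lambda^2(\operatorname{Re}(y-z))^2$.

By induction over the layers, the inputs are $h$ distinct given points. By 1, their real parts are exactly $t_1,\dots,t_h$. By 1 and 2, the outputs have the same real parts in some order. By 3, they are the same points.

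Conversely, every permutation of the inputs satisfies 1–3 when the $t_j$ are the sorted real parts. A block now costs $O(h)$ variables and $O(h^2)$ constraints. Summing over the blocks proves both claims. ■

### B. Measuring One Angle

**Lemma III.3:** Let $L=\lceil\log\log(1/\varepsilon)\rceil$, let $\beta\ge1$ be an integer, and put $U=1+L/\beta$. One angle can be measured to accuracy $\varepsilon$ by an $(O(2^\beta U),O(U))$-system. It can also be measured by an $(O(1),O(1/\varepsilon))$-system.

*Proof:* On $[0,\sin(\pi/4)]$, the function $\arcsin$ is convex and has bounded second derivative. For the second system, require $g\in\mathcal A$ and bound $\varphi$ below by $O(1/\varepsilon)$ equally spaced tangents of $\arcsin$, evaluated at $\operatorname{Im}g$.

The first system is built in four steps.

*Step 1: Classical identities.* For $t>0$, define

$$Z_t(u)=\lim_{N\to\infty}\sum_{j=-N}^{N}\cot(u+\mathrm ijt)
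=\cot u+\sum_{j\ge1}\frac{2\sin2u}{\cosh2jt-\cos2u}, \tag{3.8}$$

and put $X_t=-Z_t'$ and $Y_t=X_t'$. The function $Z_t$ is odd and is real on the real axis. Its poles are simple, have residue one, and form the lattice $\pi\mathbb Z+\mathrm it\mathbb Z$. Moreover,

$$Z_t(u+\pi)=Z_t(u),\qquad Z_t(u+\mathrm it)=Z_t(u)-2\mathrm i.$$

Hence $X_t$ differs by a constant from the Weierstrass function of this lattice. It is real on both axes, and $Y_t$ vanishes only at half-periods.

Put $\gamma_t=X_{2t}(\mathrm it)$. Modulo its periods, $X_{2t}-\gamma_t$ has a double pole at $0$, a double zero at $\mathrm it$, and no other zeros or poles. Thus

$$(X_{2t}(u)-\gamma_t)(X_{2t}(u+\mathrm it)-\gamma_t)$$

is a real constant $\kappa_t$. We claim that $(Z_t,X_t,Y_t)=F_t(Z_{2t},X_{2t},Y_{2t})$, where $F_t$ is the Landen map

$$F_t(Z,X,Y)=\left(2Z+\frac{Y}{2(X-\gamma_t)},\ \ X+\gamma_t+\frac{\kappa_t}{X-\gamma_t},\ \ Y-\frac{\kappa_tY}{(X-\gamma_t)^2}\right). \tag{3.9}$$

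The second component follows from $X_t(u)=X_{2t}(u)+X_{2t}(u+\mathrm it)$, and the third is its derivative. In the first component, both sides have the same poles, the same residues, and the same increments under shifts by $\pi$ and $2\mathrm it$. Their difference is entire, doubly periodic, and odd, so it is zero.

The same reasoning, with periods $\pi$ and $\mathrm i\pi$, gives the first identity below. The second is its derivative:

$$\mathrm iZ_\pi(\mathrm iu)-Z_\pi(u)=\frac{2u}{\pi},\qquad X_\pi(\mathrm iu)+X_\pi(u)=\frac2\pi. \tag{3.10}$$

*Step 2: Approximation.* For $u\in I=[\pi/8,3\pi/8]$ and $t\in\{\pi,2\pi,4\pi,\dots\}$, consider the real vectors

$$\sigma_t(u)=(Z_t(u),X_t(u),Y_t(u)),\qquad
\sigma_t^*(u)=(\mathrm iZ_t(\mathrm iu),X_t(\mathrm iu),\mathrm iY_t(\mathrm iu)).$$

They satisfy $\sigma_t=F_t(\sigma_{2t})$ and $\sigma_t^*=F_t(\sigma_{2t}^*)$. By (3.8), they are within $O(e^{-2t})$, uniformly on $I$, of

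$$\begin{aligned}
\sigma_\infty&=(x,\ 1+x^2,\ -2x(1+x^2)),&x&=\cot u,\\
\sigma_\infty^*&=(y,\ 1-y^2,\ -2y(1-y^2)),&y&=\coth u.
\end{aligned}$$

The denominators $X_{2t}(u)-\gamma_t$ and $X_{2t}(\mathrm iu)-\gamma_t$ do not vanish on $I$. Since $\gamma_t=-\sum_{j\in\mathbb Z}\sinh^{-2}((2j+1)t)\to0$, they converge uniformly to $\sin^{-2}u$ and $-\sinh^{-2}u$. They are therefore bounded away from zero, uniformly in $t$ and $u$. The second component of (3.9) then shows that $\kappa_t$ is bounded.

Consequently, every $F_t$ is $K_0$-Lipschitz on balls of a fixed radius about $\sigma_{2t}(u)$ and $\sigma^*_{2t}(u)$, for an absolute $K_0\ge1$.

Let $G=F_\pi\circ F_{2\pi}\circ\dots\circ F_{2^{J-1}\pi}$. For $J$ above an absolute constant, induction along this composition gives

$$\|G(\sigma_\infty(u))-\sigma_\pi(u)\|\le\eta,\qquad
\|G(\sigma^*_\infty(u))-\sigma^*_\pi(u)\|\le\eta$$

for all $u\in I$, where $\eta=O(K_0^Je^{-2^{J+1}\pi})$.

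*Step 3: Constraints.* Require $g=e^{\mathrm i\theta}\in\mathcal A$, and write $u=\theta+\pi/8$. The quadratic equation

$$x\operatorname{Im}(ge^{\mathrm i\pi/8})=\operatorname{Re}(ge^{\mathrm i\pi/8})$$

gives $x=\cot u$. Let $y$ be a variable restricted to the interval $\coth(I)$, so that $y=\coth u'$ for some $u'\in I$. Put $(Z,X,Y)=G(\sigma_\infty(u))$ and $(Z^*,X^*,Y^*)=G(\sigma^*_\infty(u'))$, which are rational in $x$ and $y$, respectively. Impose

$$\left|X+X^*-\frac2\pi\right|\le2\eta,\qquad
\varphi\ge\frac\pi2(Z^*-Z)-\frac\pi8-\pi\eta. \tag{3.11}$$

If $\varphi\ge\theta$, then the choice $u'=u$ satisfies (3.11), by (3.10).

Conversely, (3.10) and (3.11) imply $|X_\pi(u)-X_\pi(u')|\le4\eta$. Since $Y_\pi$ has no zero on $I$, we get $|u-u'|=O(\eta)$. Then (3.10) gives $\frac\pi2(Z^*-Z)=u+O(\eta)$, so $\varphi\ge\theta-O(\eta)$. A choice $J=L+O(1)$ makes this error at most $\varepsilon$.

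*Step 4: Size.* Split $G$ into $O(U)$ groups of at most $\beta$ maps. A group of $h$ maps has the form

$$(Z,X,Y)\mapsto\big(2^hZ+YW(X),\ R_h(X),\ YR_h'(X)\big).$$

Here $R_j$ is the composition of the first $j$ updates of $X$, so it has degree at most $2^j$. The function $W$ is a linear combination of logarithmic derivatives $R_j'/(R_j-\gamma)$, one for each $j<h$, with the corresponding constant $\gamma$. Thus $R_h$, $R_h'$, and $W$ have degree at most $2^{h+1}$.

By Step 2, these functions are finite at all arguments that occur. Lemma III.1 represents each group with $O(2^\beta)$ variables and $O(1)$ constraints. ■

### C. Assembly of the Formulation

**Lemma III.4:** A system for the visiting order, together with $s$ systems that each measure one angle to accuracy $\varepsilon$, extends to an $\varepsilon$-formulation with $O(P)$ further variables and constraints.

*Proof:* Each type in (F1) is a subsequence of LRSLR. Describe every leg by this word, and split each of its four arcs into eight subarcs. A subarc has a variable $\omega\in\mathcal A$, and the segment has a length variable $\ell\ge0$. Consecutive poses satisfy

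$$\begin{aligned}
\text{L}:&\quad v'=v\omega,& z'&=z-\mathrm i(v'-v),\\
\text{R}:&\quad v'=v\bar\omega,& z'&=z+\mathrm i(v'-v),\\
\text{S}:&\quad v'=v,& z'&=z+\ell v.
\end{aligned}$$

Also impose $|v_q|^2=1$. Every solution describes an admissible path, and by (F1) a shortest path is available for every leg.

Let $\omega_1,\dots,\omega_N$ be the subarc variables of stage $r$. We add their angles with a carry. Put $g_0=1$ and impose

$$g_j\in\mathcal A,\qquad \chi_j^2=\chi_j,\qquad
g_{j-1}\omega_j=g_j\big(1+\chi_j(e^{\mathrm i\pi/4}-1)\big). \tag{3.12}$$

These constraints are always solvable. Both sides of the last equation have argument in $[0,\pi/2]$, so

$$\sum_j\arg\omega_j=\arg g_N+\frac\pi4\sum_j\chi_j.$$

Apply one angle system to $(g_N,\varphi)$, and require $\tau_r\ge\sum\ell+\frac\pi4\sum_j\chi_j+\varphi$, where the first sum is over the segments of the stage. The right side is at least the duration of the described path minus $\varepsilon$, and it can equal that duration. This proves (2.4). ■

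**Theorem III.5:** There is an absolute constant $C$ such that every obstacle-free instance with distinct waypoints has an $\varepsilon$-formulation that is an $(n,k)$-system, whenever

$$m\ge CP,\qquad \Phi\ge CP\log P,\qquad \Psi\ge C\log\log(1/\varepsilon). \tag{3.13}$$

*Proof:* It suffices to show that each part in Lemma III.4 uses $O(n/C)$ variables and $O(k/C)$ constraints. For the legs, this follows from $m\ge CP$.

For the order, take $\beta=\min(\lceil\log P\rceil,\lfloor ab\rfloor)$ in Lemma III.2. Then $2^\beta\le2\max(n,k)/m$, and

$$U\le P+\frac{4P\log P}{ab}\le\frac{5m}{C}.$$

Use the first system of that lemma if $n\ge k$, and the second otherwise.

For the angles, one of the two terms of $\Psi$ is at least $\frac C2\log\log(1/\varepsilon)$. If it is $ma/s$, use the first system of Lemma III.3 with $\beta=\lfloor a\rfloor$. Then $2^\beta\le2n/m$ and $s(1+L/\beta)\le9m/C$, as required.

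Otherwise $b\ge\log(1/\varepsilon)$, so $1/\varepsilon\le2k/m$. The $s$ copies of the second system then use $O(s)=O(n/C)$ variables and $O(s/\varepsilon)=O(k/C)$ constraints. ■

## IV. Lower Bound Analysis

In this section, we show that the conditions on $\Phi$ and $\Psi$ in (3.13) are necessary up to constants. The bound on $\Psi$ uses the following assumption.

**Assumption IV.1:** The points $w_0,\dots,w_P$ are pairwise at distance at least $4$.

Both bounds come from the Karush–Kuhn–Tucker (KKT) points of a slightly perturbed system.

**Lemma IV.2:** Let $f_1,\dots,f_j$ be real polynomials of degree at most two in $n$ variables. Let $l_1,\dots,l_p$ be linear forms, with $p\ge0$ and $j+p\le n$. For almost every $(c,y)\in\mathbb R^j\times\mathbb R^n$, the solution set in $\mathbb C^{n+j+p}$ of

$$f_t(x)=c_t\ \ (1\le t\le j),\qquad
y+\sum_t\lambda_t\nabla f_t(x)+\sum_r\nu_r\nabla l_r=0 \tag{4.14}$$

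is empty, or has pure dimension $p$ and degree at most $2^j\binom{n+p}{j+p}$.

*Proof:* The set is a fiber of a polynomial map $\mathbb C^{n+j+p}\to\mathbb C^{n+j}$. The critical values of this map lie in a proper algebraic subset, whose real points have measure zero. Almost every real value therefore has a fiber that is empty or smooth of pure dimension $p$.

The degree of such a fiber is its number of points on $p$ generic affine hyperplanes. In the groups $x$ and $(\lambda,\nu)$, the resulting system has $j$ equations of degrees at most $(2,0)$ and $n+p$ equations of degrees at most $(1,1)$. Apply (F3) to $(2A)^j(A+B)^{n+p}$. ■

We use the following *perturbation* twice. Given an $(n,k)$-system $S$, add unused variables so that $S\subseteq\mathbb R^n$. Given finitely many points of $S$, intersect $S$ with a closed ball containing them. Write the resulting compact set $S_0$ with at most $2k+1$ quadratic inequalities $f_t\le0$. For a positive vector $c$, let

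$$S_c=\{x:\ f_t(x)\le c_t\text{ for all }t\}.$$

This set is compact and contains $S_0$. It lies in any prescribed neighborhood of $S_0$ when $c$ is small.

Now fix finitely many slices $\{x:l_r(x)=\text{const},\ r\le p\}$, with $l_1,\dots,l_p$ independent. Apply Sard's theorem to every subfamily of the $f_t$, restricted to every slice. For almost every $c$, the active constraints have independent gradients within each slice. Hence a local minimizer of $y^Tx$ on a slice of $S_c$ has at most $n-p$ active constraints, and it extends to a solution of (4.14) for those constraints.

We call $(c,y)$ *generic* if this property holds and Lemma IV.2 applies to every subfamily of at most $n-p$ constraints. Almost every pair is generic.

**Lemma IV.3:** Every $\varepsilon$-formulation that is an $(n,k)$-system satisfies $\Phi=\Omega(P\log P)$.

*Proof:* Choose one feasible point for each visiting order, and apply the perturbation with $p=0$. On $S_0$, the vector $z$ takes exactly $P!$ values. For small $c$, the set $S_c$ therefore splits into $P!$ disjoint nonempty compact parts. Each part contains a local minimizer of $y^Tx$ on $S_c$.

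For generic $(c,y)$, Lemma IV.2 and Vandermonde's identity give

$$P!\le\sum_{j\le\min(n,2k+1)}\binom{2k+1}{j}2^j\binom nj
\le2^{3m}\binom{n+2k+1}{n}=2^{O(mab)}.$$

The claim follows from $P!\ge P^{P/2}$. ■

The next lemma is where transcendence enters. It shows that polynomials of degree $O(d)$ can interpolate at $d^2$ points near the curve $(\theta,e^{\mathrm i\theta})$. On a fixed algebraic curve, they can interpolate at only $O(d)$ points.

**Lemma IV.4:** Let $d\ge2$ and $M=d^2$. There is a number $1\le K\le2^{d^{O(1)}}$ with the following property. For every real $\theta_0$ and $0<h\le1/M$, there are complex polynomials $Q_0,\dots,Q_{M-1}$ in $(\varphi,g)$, of degree less than $d$ in each variable, such that

$$|Q_\alpha(\varphi,g)-\delta_{\alpha\alpha'}|\le K(h+\zeta+\eta h^{-M}). \tag{4.15}$$

This holds for all $\alpha,\alpha'\in\{0,\dots,M-1\}$ and $\zeta,\eta\in[0,1]$, whenever

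$$\theta=\theta_0+h(\alpha'+\zeta),\qquad|\varphi-\theta|\le\eta,\qquad|g-e^{\mathrm i\theta}|\le\eta.$$

*Proof:* Replacing $(\varphi,g)$ by $(\varphi-\theta_0,ge^{-\mathrm i\theta_0})$, we may assume $\theta_0=0$. Below, $K_1$ and $K_2$ are bounds of the form $2^{d^{O(1)}}$.

The $M$ functions $\theta^je^{\mathrm il\theta}$, $0\le j,l<d$, form a fundamental system for the differential operator $\prod_{l<d}(\partial_\theta-\mathrm il)^d$. Their Wronskian matrix at zero is therefore nonsingular. Its entries are Gaussian integers of modulus at most $M^M$, and its determinant has modulus at least one.

By Cramer's rule, for each $t<M$ there is a polynomial $W_t$, of degree less than $d$ in each variable, such that $W_t(\theta,e^{\mathrm i\theta})-\theta^t$ vanishes to order $M$ at zero. Its coefficients are at most $2^{d^{O(1)}}$ in modulus. Taylor's theorem gives

$$|W_t(\theta,e^{\mathrm i\theta})-\theta^t|\le K_1\theta^M\qquad(0\le\theta\le1),$$

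and $W_t$ is $K_1$-Lipschitz on $\{|\varphi|,|g|\le2\}$.

Let $\sum_{t<M}c_tx^t$ be the Lagrange polynomial that equals one at $\alpha$ and zero at the other points of $\{0,\dots,M-1\}$. Its coefficients are at most $M^M$ in modulus. Put $Q_\alpha=\sum_tc_th^{-t}W_t$. Since $0\le\theta\le Mh\le1$,

$$\Big|Q_\alpha(\varphi,g)-\sum_tc_t(\alpha'+\zeta)^t\Big|
\le K_1\sum_t|c_t|h^{-t}\big(2\eta+(Mh)^M\big)
\le K_2(\eta h^{-M}+h).$$

The value of the Lagrange polynomial at $\alpha'+\zeta$ is within $K_2\zeta$ of $\delta_{\alpha\alpha'}$, which proves (4.15). ■

We can now prove the direct-sum bound.

**Theorem IV.5:** If an $(n,k)$-system measures $p$ angles to accuracy $\varepsilon$, where $1\le p\le m$, then

$$\log(1/\varepsilon)\le2^{O(ma/p)}\,b\,\log(4p). \tag{4.16}$$

*Proof:* We find many KKT points on one variety of small degree. If $\varepsilon$ is too small, low-degree polynomials interpolate at more of these points than (F4) permits.

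*Step 1: Parameters.* Let

$$N=\sum_{j\le\min(n,2k+1)}\binom{2k+1}{j},\qquad
\Delta=\max_{j\le\min(n-p,2k+1)}2^j\binom{n+p}{j+p}.$$

The number $N$ bounds the number of active sets, and $\Delta$ bounds the degrees in Lemma IV.2.

If $n\le k$, then $N\le(3ek/n)^n$ and $\Delta\le2^{3n}$. If $n>k$, then $N\le2^{3k}$, and $j+p\le4k$ gives $\log\Delta=O(k\log(2n/k))$. In both cases,

$$\log N=O(mb),\qquad\log\Delta=O(ma).$$

With $K$ from Lemma IV.4, set

$$d=\lceil15\Delta^{1/p}\rceil,\quad M=d^2,\quad
L=\Big\lceil\frac{\log N}{p}\Big\rceil,\quad
\xi=\frac1{12KM^2p}.$$

We will prove that

$$2p\varepsilon>\xi^{LM+1}. \tag{4.17}$$

This gives $\log(1/\varepsilon)\le L\,d^{O(1)}\log(4p)$. Since $L=O(mb/p)$ and $\log d=O(ma/p)$, the bound (4.16) follows. Suppose from now on that (4.17) fails.

*Step 2: KKT points over a grid.* Consider the $M^{pL}$ vectors

$$\theta=\sum_{l=1}^L\xi^l\alpha^{(l)},\qquad \alpha^{(l)}\in\{0,\dots,M-1\}^p.$$

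They lie in $[0,\pi/4]^p$. For each one, choose a feasible point with $g_r=e^{\mathrm i\theta_r}$ and $\varphi_r=\theta_r$ for all $r$. Apply the perturbation to these points, with the slices $\{\operatorname{Im}g_r=\sin\theta_r,\ r\le p\}$.

A minimizer of $\sum_r\varphi_r$ on such a slice of $S_0$ has $g_r=e^{\mathrm i\theta_r}$, $\varphi_r\ge\theta_r-\varepsilon$, and $\sum_r\varphi_r\le\sum_r\theta_r$. Hence $|\varphi_r-\theta_r|\le p\varepsilon$ for every $r$.

Let $x_\theta$ minimize $y^Tx$ on the corresponding slice of $S_c$. As $c\to0$ and $y\to\nabla\sum_r\varphi_r$, every limit point of $x_\theta$ is a minimizer of the kind just described. By compactness, we can fix a generic $(c,y)$ such that every $x_\theta$ satisfies

$$|\varphi_r-\theta_r|\le2p\varepsilon,\qquad
|g_r-e^{\mathrm i\theta_r}|\le2p\varepsilon,\qquad r=1,\dots,p. \tag{4.18}$$

*Step 3: One variety and one scale.* Since $N\le2^{pL}$, at least $(M/2)^{pL}$ of the points $x_\theta$ have the same active set. Together with their multipliers, they lie on one variety $V$ of pure dimension $p$ and degree at most $\Delta$.

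Arrange their digit sequences $(\alpha^{(1)},\dots,\alpha^{(L)})$ in a prefix tree. If every node had fewer than $(M/2)^p$ children, there would be too few leaves. Thus there are a level $l$ and a set $E$ of at least $(M/2)^p$ of these sequences that agree before level $l$ and are pairwise different at level $l$. Index $E$ by the digit vectors at that level.

*Step 4: Interpolation.* In coordinate $r$, apply Lemma IV.4 with $h=\xi^l$ and with $\theta_0$ given by the common prefix. Call the resulting polynomials $Q_{r,0},\dots,Q_{r,M-1}$.

The later digits contribute $\zeta\le2M\xi$. By (4.18), we may take $\eta=2p\varepsilon$, and then $\eta h^{-M}\le\xi$. The error in (4.15) is therefore at most $3KM\xi=1/(4Mp)$.

For $\alpha\in E$, define

$$\Pi_\alpha(x)=\prod_{r=1}^pQ_{r,\alpha_r}(\varphi_r,g_r).$$

Form the square matrix whose row $\alpha'\in E$ lists the values of these polynomials at the point $x_\theta$ indexed by $\alpha'$. This row is a subvector of a tensor product of $p$ vectors in $\mathbb C^M$. The $r$th factor is within $1/(4p)$, in $\ell^1$ norm, of the unit vector at position $\alpha_r'$. The row thus differs from the corresponding row of the identity matrix by at most

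$$\Big(1+\frac1{4p}\Big)^p-1<1$$

in $\ell^1$ norm. The matrix is nonsingular, so the $\Pi_\alpha$ are linearly independent on $V$.

Their degrees are at most $2dp$. By (F4),

$$\Big(\frac{d^2}{2}\Big)^p\le|E|\le\Delta\binom{2dp+p}{p}\le\Delta\,(7d)^p.$$

Hence $d\le14\Delta^{1/p}$, which contradicts the choice of $d$. ■

It remains to find independent angles inside the TSP.

**Lemma IV.6:** For $D\ge4$ and $\vartheta\in[\pi/4,\pi/2]$,

$$T(0,-\mathrm i;D,e^{\mathrm i\vartheta})=\vartheta+\frac\pi2+\big|D-1+\mathrm ie^{\mathrm i\vartheta}\big|. \tag{4.19}$$

*Proof:* The left turning circles of the two poses have centers $1$ and $D+\mathrm ie^{\mathrm i\vartheta}$. Write $D-1+\mathrm ie^{\mathrm i\vartheta}=\ell e^{\mathrm i\psi}$. The real part is at least $2$ and the imaginary part lies in $[0,1]$, so $0\le\psi\le\pi/4$. Turn left to heading $\psi$, go straight for length $\ell$, and turn left to heading $\vartheta$. This path joins the two poses in the stated time.

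Now take any admissible path between these poses, of duration $t_f$. Its heading runs continuously from $-\pi/2$ to $\vartheta+2\pi j$ for some integer $j$. By (2.2),

$$t_f-D\cos\psi=\int_0^{t_f}\big(1-\cos(\theta-\psi)\big)\,dt
\ge\left|\int_0^{t_f}\big(1-\cos(\theta-\psi)\big)\dot\theta\,dt\right|=|B+2\pi j|,$$

where

$$B=\int_{-\pi/2}^{\vartheta}\big(1-\cos(\theta-\psi)\big)\,d\theta
=\vartheta+\frac\pi2-\sin(\vartheta-\psi)-\cos\psi\in[0,\pi].$$

Thus $t_f\ge D\cos\psi+B$. The path constructed above attains equality. ■

**Theorem IV.7:** There is an absolute constant $c>0$ with the following property. If an obstacle-free instance satisfying Assumption IV.1 has an $\varepsilon$-formulation that is an $(n,k)$-system, where $n,k\ge P$, then

$$\Phi\ge cP\log P,\qquad\Psi\ge c\log\log(1/\varepsilon).$$

*Proof:* The first inequality is Lemma IV.3. For the second, fix the order $z_q=w_q$ and write $w_q-w_{q-1}=D_qu_q$, with $D_q\ge4$ and $|u_q|=1$.

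For each odd $r\le s$, let $q=q_r$. Introduce $g_r\in\mathcal A$ and impose

$$v_{q-1}=-\mathrm iu_q,\qquad v_q=u_qe^{\mathrm i\pi/4}g_r.$$

The index pairs $\{q_r-1,q_r\}$ for different odd $r$ are disjoint. Fix all remaining headings. In an odd stage, only the final heading now varies. By Lemma IV.6, the minimum duration of that stage is

$$C_r+\arg g_r+\ell_r,\qquad \ell_r=\big|D_{q_r}-1+\mathrm ie^{\mathrm i\pi/4}g_r\big|,$$

for a constant $C_r$. Define $\ell_r$ by one quadratic equation and $\ell_r\ge0$, and put $\varphi_r=\tau_r-C_r-\ell_r$.

By (2.4), the new system measures $p=\lceil s/2\rceil$ angles to accuracy $\varepsilon$. We added $O(P)$ variables and constraints, so it is a $(C'n,C'k)$-system for an absolute integer $C'$. This scaling leaves $a$ and $b$ unchanged. Theorem IV.5 gives

$$\log(1/\varepsilon)\le2^{O(ma/s)}\,b\,\log(4s). \tag{4.20}$$

Since $s\le P$, Lemma IV.3 gives $\log(4s)=O(mab/s)$. Taking logarithms in (4.20) and using $ma/s\ge1$, we obtain $\log\log(1/\varepsilon)=O(\Psi)$. ■

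*Remark 1:* No constraint qualification or bound on the coefficients is required of the formulation. The perturbation supplies the regularity used in the proofs.

## V. Consequences and Comparison

### A. Minimum Size

**Corollary V.1:** For every obstacle-free instance satisfying Assumption IV.1, the minimum size of an $\varepsilon$-formulation is $\Theta(P\log P+s\log\log(1/\varepsilon))$. In particular, no quadratic system has projection exactly $\mathcal M_0$.

*Proof:* For $n=k$, we have $\Phi=n$ and $\Psi=n/s$, so Theorem III.5 gives the upper bound. A formulation of size $n$ is an $(n,n)$-system with $n\ge P$, so Theorem IV.7 gives the lower bound. An exact formulation would be an $\varepsilon$-formulation for every $\varepsilon$. ■

Without obstacles, the model [1, (2.13)] has size $\Theta(P^2+H)$. It is a finite-difference model, and we do not claim that it satisfies (2.4). Lemma III.2 can replace its visiting constraints, with the same possible characteristic nodes, at size $O(P\log P)$. The proof of Lemma IV.3 shows that no quadratic replacement is asymptotically smaller.

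### B. Variables Versus Constraints

Table I lists the extreme cases. In each row, the restricted budget has a sufficiently large constant, and the implied constants may depend on the fixed quantities.

**TABLE I.** Tradeoffs without obstacles, under Assumption IV.1

| Regime | Restricted budget | Minimum of the other budget |
|---|---|---|
| Fixed $\varepsilon$, $P\to\infty$ | $O(P)$ variables | $P^{1+\Theta(1)}$ constraints |
| Fixed $\varepsilon$, $P\to\infty$ | $O(P)$ constraints | $P^{1+\Theta(1)}$ variables |
| Fixed instance, $\varepsilon\to0$ | $O(1)$ constraints | $(\log(1/\varepsilon))^{\Theta(1)}$ variables |
| Fixed instance, $\varepsilon\to0$ | $O(1)$ variables | $\varepsilon^{-\Theta(1)}$ constraints |

The first three rows follow from Theorems III.5 and IV.7. In the last row, the lower bound follows from (4.20), and the upper bound uses the tangent system of Lemma III.3 in Lemma III.4.

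### C. Avoidance Zones

The problem in [1] also allows elliptical obstacles. It contains the obstacle-free problem, so our lower bounds hold for it in the worst case. They also hold for any instance satisfying Assumption IV.1 in which every order is feasible and the shortest paths used in Theorem IV.7 are unobstructed.

The upper bound extends to a restricted class of paths. Suppose there is a fixed number of ellipses, and each leg may use only a fixed number of segments and unit-radius arcs of angle at most $2\pi$. The condition that one whole piece avoids one ellipse is a fixed semialgebraic condition, by the Tarski–Seidenberg theorem. It is therefore a projection of a quadratic system of constant size. Lemma III.4 applies with a longer word and these added conditions, so Theorem III.5 holds for this class with a larger constant. We do not determine the minimum size for unrestricted paths among ellipses, which may follow the obstacle boundaries.

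## VI. Conclusion

For the obstacle-free unicycle TSP with separated points, the smallest quadratic formulation of the order, the headings, and $s$ stage times has size $\Theta(P\log P+s\log\log(1/\varepsilon))$. Once both budgets exceed a constant multiple of $P$, the quantities $\Phi$ and $\Psi$ describe the possible exchanges between variables and constraints, up to constant factors. These results concern size only, and a smaller formulation need not be easier for a local solver. The numerical behavior of the constructions and the optimal dependence on the number of obstacles remain to be studied.

## References

[1] C. Sun, N. Kingry, and R. Dai, "A unified formulation and nonconvex optimization method for mixed-type decision-making of robotic systems," *IEEE Trans. Robot.*, vol. 37, no. 3, 2021, doi: 10.1109/TRO.2020.3036619.

[2] M. X. Goemans, "Smallest compact formulation for the permutahedron," *Math. Program.*, vol. 153, pp. 5–11, 2015.

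[3] K. Friedl, L. Gegő, L. Kabódi, and V. Nemkin, "Succinct QUBO formulations for permutation problems by sorting networks," arXiv:2603.07579, 2026.

[4] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. New York, NY, USA: Academic, 1965.

[5] M. Ben-Or, "Lower bounds for algebraic computation trees," in *Proc. ACM Symp. Theory Comput.*, 1983, pp. 80–86.

[6] A. I. Barvinok, "On the Betti numbers of semialgebraic sets defined by few quadratic inequalities," *Math. Z.*, vol. 225, pp. 231–244, 1997.

[7] J. Nie and K. Ranestad, "Algebraic degree of polynomial optimization," *SIAM J. Optim.*, vol. 20, no. 1, pp. 485–502, 2009.

[8] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, no. 3, pp. 497–516, 1957.

[9] S. Eriksson-Bique, D. Kirkpatrick, and V. Polishchuk, "Discrete Dubins paths," arXiv:1211.2365, 2012.

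[10] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, no. 2, pp. 193–205, 2001.

[11] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *J. Global Optim.*, vol. 84, pp. 869–912, 2022.

[12] H. Fawzi, J. Saunderson, and P. A. Parrilo, "Semidefinite approximations of the matrix logarithm," *Found. Comput. Math.*, vol. 19, pp. 259–296, 2019.

[13] R. P. Brent, "Fast multiple-precision evaluation of elementary functions," *J. ACM*, vol. 23, no. 2, pp. 242–251, 1976.

[14] J. M. Borwein and P. B. Borwein, "On the complexity of familiar functions and numbers," *SIAM Rev.*, vol. 30, no. 4, pp. 589–601, 1988.

[15] A. Weil, *Elliptic Functions According to Eisenstein and Kronecker*. Berlin, Germany: Springer, 1976.

[16] V. Strassen, "Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten," *Numer. Math.*, vol. 20, pp. 238–251, 1973.

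[17] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.*, vol. 59, no. 2, pp. 337–357, 1989.

[18] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects $m$-homogeneous structures," *Appl. Math. Comput.*, vol. 24, no. 2, pp. 101–113, 1987.

[19] M. Chardin, "Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique," *Bull. Soc. Math. France*, vol. 117, no. 3, pp. 305–318, 1989.
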